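# Convergence of discrete matrix identification without H-compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Deckelnick and Hinze on the identification of a symmetric diffusion matrix, with prescribed positive bounds on its eigenvalues, from finitely many measurements. For a fixed positive Tikhonov parameter and linear finite elements on regular triangulations, the theorem states that discrete minimizers converge strongly in $L^2$, along a subsequence, to a minimizer of the continuous problem. The original proof rests on a discrete H-compactness theorem. We replace that theorem by an explicit Schur complement formula and use no result from homogenization theory.

**Mathematics Subject Classification (2020):** 49J20, 65N21, 65N30

**Keywords:** Parameter identification, diffusion matrix, variational discretization, strong convergence, Schur complement.

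## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be open and bounded with Lipschitz boundary. This note concerns the recovery of the matrix $A$ in

$$-\operatorname{div}(A\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Fix $0<a<b<\infty$. The admissible matrices form the set

$$\mathcal M:=\{A\in L^\infty(\Omega)^{n,n}\mid A=A^t,\ aI\le A\le bI\text{ a.e. in }\Omega\},$$

where symmetric matrices are ordered as quadratic forms. For $A\in\mathcal M$ and $g\in H^{-1}(\Omega)$ let $y=T(A,g)\in H_0^1(\Omega)$ be the weak solution of (1.1), that is,

$$\int_\Omega A\nabla y\cdot\nabla v\,dx=\langle g,v\rangle\quad\text{for all }v\in H_0^1(\Omega). \tag{1.2}$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, using the Frobenius product for matrices, and we put $\|v\|_{H_0^1}=\|\nabla v\|$. Let $Z$ be $L^2(\Omega)$ or $H_0^1(\Omega)$. Given $\gamma>0$ and data $(z^{(i)},f^{(i)})\in Z\times H^{-1}(\Omega)$, $1\le i\le N$, the regularized identification problem is

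$$(P)\qquad \min_{A\in\mathcal M}J(A):=\frac12\sum_{i=1}^N\|T(A,f^{(i)})-z^{(i)}\|_Z^2+\frac\gamma2\|A\|^2.$$

Deckelnick and Hinze discretize the state equation by linear finite elements on regular triangulations. Their main result [4, Theorem 3.4] is that a subsequence of the discrete minimizers converges strongly in $L^2$ to a solution of $(P)$, and that the states converge in $Z$. We prove it, under the same assumptions, as Theorem 4.1.

The difficulty is that the weak limits of the states need not solve (1.1) for the weak limit $A_0$ of the coefficients. In [4] this is overcome by constructing a matrix that describes the limit for *every* right-hand side. One extracts limits of the solution and flux operators, proves that the first is invertible, and shows that the resulting map from gradients to fluxes is multiplication by an element of $\mathcal M$. For the last step [4] refers to an argument of Eymard and Gallouët [6]. The inequality $A\le A_0$ is then proved separately, and a solution of $(P)$ is obtained from the continuous H-compactness theorem.

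However, $J$ involves only $N$ right-hand sides, and for these a suitable matrix can be written down:

$$A=A_0-GM^+G^t,\qquad M=-E^tG. \tag{1.3}$$

Here the columns of $E$ are the limit gradients, those of $A_0E+G$ are the limit fluxes, and $M^+$ is the pseudoinverse of $M$. A single quadratic inequality shows that $A$ is admissible, that $A\le A_0$, and that $A$ produces the limit states. This removes both H-compactness theorems and all of the operator arguments. Beyond basic facts on linear elements, we need only weak compactness and Rellich's theorem.

We turn to earlier work and to the sources of our ingredients. Compactness for G- and H-convergence is due to Spagnolo [14] and to Murat and Tartar [10]. A recent proof by limit operators is given in [3]. The analysis of [4] is continued in [5] with noisy data and convergence rates, and Hinze and Quyen [8] treat a convex energy functional in place of $J$. Simon and Wollner [13] use H-compactness and the bound $A\le A_0$ to obtain strong convergence of coefficients in an obstacle problem.

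Working with limits of gradient–flux pairs instead of effective matrices is a known idea in optimal design, see Tartar [15] and Pedregal [12]. Grabovsky and Milton [7] derive weak stability of sets of such pairs from H-compactness, and they discuss symmetry and kernel conditions like those met below. Our linear algebra is that of the generalized Schur complement, see Albert [1]. Formula (1.3) also has the form of a block symmetric rank-one update from quasi-Newton theory, see [9].

From [4] we keep three devices: testing with an interpolated cut-off, which is a discrete form of the div–curl argument of Murat and Tartar; passing to the limit in a nonnegative quadratic expression; and combining $A\le A_0$ with an expansion of the cost. Our contribution is the use of (1.3) in place of H-compactness. We know of no earlier proof of the convergence theorem that avoids the latter.

## 2 Finite element discretization

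Throughout, $h$ runs through a sequence tending to zero. As in [4], let $(\mathcal T_h)$ be regular triangulations of $\bar\Omega$ with maximal element diameter $h$, where an element at the boundary may have one curved face. Regularity has its usual meaning: the meshes are conforming, and the diameter of each simplex is at most $\kappa$ times that of its inscribed ball, with $\kappa$ independent of $h$.

Let $X_h$ consist of the functions in $H_0^1(\Omega)$ that are affine on each element. We denote by $I_h$ the nodal interpolation operator and by $\Pi_h$ the orthogonal projection of $H_0^1(\Omega)$ onto $X_h$. The standard approximation property reads

$$\Pi_hv\to v\ \text{ in }H_0^1(\Omega)\quad\text{for every }v\in H_0^1(\Omega). \tag{2.1}$$

For $A\in\mathcal M$ and $g\in H^{-1}(\Omega)$ define $y_h=T_h(A,g)\in X_h$ by

$$\int_\Omega A\nabla y_h\cdot\nabla v_h\,dx=\langle g,v_h\rangle\quad\text{for all }v_h\in X_h. \tag{2.2}$$

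The choice $v_h=y_h$ gives

$$\|T_h(A,g)\|_{H_0^1}\le a^{-1}\|g\|_{H^{-1}}. \tag{2.3}$$

The discrete problem is

$$(P_h)\qquad \min_{A\in\mathcal M}J_h(A):=\frac12\sum_{i=1}^N\|T_h(A,f^{(i)})-z^{(i)}\|_Z^2+\frac\gamma2\|A\|^2.$$

It has a solution, because $\mathcal M$ is weakly-$*$ sequentially compact, the stiffness matrix of (2.2) is weakly-$*$ continuous in $A$, and $\|A\|^2$ is weakly lower semicontinuous. By Céa's lemma and (2.1), $T_h(B,g)\to T(B,g)$ in $H_0^1(\Omega)$ for fixed $B$ and $g$. Hence

$$J_h(B)\to J(B)\quad\text{for every }B\in\mathcal M. \tag{2.4}$$

We need the following discrete product rule. It is a form of the classical superapproximation property [2, 11].

**Lemma 2.1.** *Let $\varphi\in C_0^\infty(\Omega)$, $h<\operatorname{dist}(\operatorname{supp}\varphi,\partial\Omega)$ and $e_h\in X_h$. Then $I_h(\varphi e_h)\in X_h$ and*

$$\|\nabla I_h(\varphi e_h)-\varphi\nabla e_h\|\le C(n,\kappa)\|\nabla\varphi\|_{L^\infty}\|e_h\|.$$

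*Proof.* On elements that touch $\partial\Omega$, both $\varphi$ and $I_h(\varphi e_h)$ vanish. Any other element $\tau$ is a simplex, with vertices $x_k$ and barycentric coordinates $\lambda_k$. For $x\in\tau$,

$$\nabla I_h(\varphi e_h)(x)-\varphi(x)\nabla e_h(x)=\sum_{k=0}^n\big(\varphi(x_k)-\varphi(x)\big)\,e_h(x_k)\,\nabla\lambda_k.$$

Regularity gives $|x_k-x|\,|\nabla\lambda_k|\le\kappa$. Equivalence of norms on the reference simplex gives $|e_h(x_k)|\le C(n)|\tau|^{-1/2}\|e_h\|_{L^2(\tau)}$. Now square, integrate and sum over $\tau$. $\square$

## 3 Construction of a limit matrix

The pseudoinverse $M^+$ of a symmetric matrix $M\ge0$ is obtained by inverting its nonzero eigenvalues. Thus $M^+\ge0$, $M^+MM^+=M^+$, and $I-M^+M$ is the orthogonal projection onto $\ker M$. The map $M\mapsto M^+=\lim_{\varepsilon\searrow0}(M^2+\varepsilon I)^{-1}M$ is Borel measurable.

**Theorem 3.1.** *Let $A_h\in\mathcal M$ and $y_h^{(i)}=T_h(A_h,f^{(i)})$. There are $A,A_0\in\mathcal M$ with $A\le A_0$ a.e. such that, along a subsequence,*

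$$A_h\overset{*}{\rightharpoonup}A_0\ \text{ in }L^\infty(\Omega)^{n,n},\qquad y_h^{(i)}\rightharpoonup T(A,f^{(i)})\ \text{ in }H_0^1(\Omega),\quad 1\le i\le N.$$

*Proof.* By (2.3) we may assume that $A_h\overset{*}{\rightharpoonup}A_0\in\mathcal M$ and $y_h^{(i)}\rightharpoonup y^{(i)}$ in $H_0^1(\Omega)$. Let $E_h$ and $E$ be the $n\times N$ matrices with columns $\nabla y_h^{(i)}$ and $\nabla y^{(i)}$, and put $W_h:=E_h-E$. After one more extraction there is a $G$ such that

$$W_h\rightharpoonup0,\qquad A_hW_h\rightharpoonup G,\qquad A_hE_h\rightharpoonup A_0E+G\qquad\text{in }L^2(\Omega)^{n,N}. \tag{3.1}$$

Set $M:=-E^tG\in L^1(\Omega)^{N,N}$.

*Step 1:* We claim that

$$\int_\Omega\varphi\,W_h^tA_hW_h\,dx\to\int_\Omega\varphi\,M\,dx\quad\text{for all }\varphi\in C_0^\infty(\Omega). \tag{3.2}$$

Fix $i,j$ and let $e_h:=y_h^{(j)}-\Pi_hy^{(j)}\in X_h$. Then $e_h\rightharpoonup0$ in $H_0^1(\Omega)$, so $\|e_h\|\to0$ by Rellich's theorem. By Lemma 2.1 and (2.1), the functions $v_h:=I_h(\varphi e_h)$ lie in $X_h$ for small $h$ and satisfy

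$$\|\nabla v_h-\varphi\nabla(y_h^{(j)}-y^{(j)})\|\to0.$$

In particular $v_h\rightharpoonup0$ in $H_0^1(\Omega)$. Since $A_h\nabla y_h^{(i)}$ is bounded in $L^2$, testing (2.2) with $v_h$ gives

$$\int_\Omega\varphi\,A_h\nabla y_h^{(i)}\cdot\nabla(y_h^{(j)}-y^{(j)})\,dx=\langle f^{(i)},v_h\rangle+o(1)\to0.$$

This says that $\int_\Omega\varphi E_h^tA_hW_h\,dx\to0$. As $W_h^tA_hW_h=E_h^tA_hW_h-E^tA_hW_h$, the claim follows from (3.1). It also shows that $M$ is symmetric and $M\ge0$ a.e.

*Step 2:* For $\xi\in\mathbb R^n$ and $\eta\in\mathbb R^N$, ellipticity gives

$$A_h(\xi+W_h\eta)\cdot(\xi+W_h\eta)\ge a|\xi+W_h\eta|^2\ge a|\xi|^2+2a\,\xi\cdot W_h\eta.$$

Expand the left side, integrate against $0\le\varphi\in C_0^\infty(\Omega)$, and let $h\to0$ using (3.1) and (3.2). We obtain

$$q(\xi,\eta):=A_0\xi\cdot\xi+2\,\xi\cdot G\eta+M\eta\cdot\eta\ \ge\ a|\xi|^2\quad\text{a.e. in }\Omega. \tag{3.3}$$

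Taking first rational $\xi,\eta$ and then using continuity, we see that (3.3) holds for all $\xi,\eta$ outside a single null set.

*Step 3:* Define the measurable symmetric matrix field

$$A:=A_0-GM^+G^t.$$

We argue pointwise a.e. Since $M^+\ge0$, we have $A\le A_0\le bI$. By (3.3),

$$A\xi\cdot\xi=q(\xi,-M^+G^t\xi)\ge a|\xi|^2.$$

Hence $A\in\mathcal M$.

If $M\eta=0$, then for each $\xi$ the function $s\mapsto q(\xi,s\eta)$ is affine and bounded below on $\mathbb R$, which forces $G\eta=0$. Therefore $GM^+M=G$. Since $G^tE=-M^t=-M$, it follows that

$$AE=A_0E+GM^+M=A_0E+G.$$

By (3.1) this means

$$A_h\nabla y_h^{(i)}\rightharpoonup A\nabla y^{(i)}\quad\text{in }L^2(\Omega)^n,\quad 1\le i\le N. \tag{3.4}$$

Finally, test the equation for $y_h^{(i)}$ with $\Pi_hv$, where $v\in H_0^1(\Omega)$. By (2.1) and (3.4), the limit is $\int_\Omega A\nabla y^{(i)}\cdot\nabla v\,dx=\langle f^{(i)},v\rangle$. Thus $y^{(i)}=T(A,f^{(i)})$. $\square$

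## 4 Convergence to a minimum

Optimality of the limit and strong convergence now come from the same inequality.

**Theorem 4.1.** *In the setting of Sections 1 and 2, let $A_h\in\mathcal M$ solve $(P_h)$. Then there is a solution $A\in\mathcal M$ of $(P)$ such that, along a subsequence,*

$$A_h\to A\ \text{ in }L^2(\Omega)^{n,n},\qquad T_h(A_h,f^{(i)})\to T(A,f^{(i)})\ \text{ in }Z,\quad 1\le i\le N.$$

*Proof.* Take the subsequence and the matrices $A\le A_0$ of Theorem 3.1. Put $y_h^{(i)}=T_h(A_h,f^{(i)})$ and $y^{(i)}=T(A,f^{(i)})$. Expanding the squares gives $J_h(A_h)=J(A)+d_h+r_h$, where

$$
\begin{aligned}
d_h&:=\frac12\sum_{i=1}^N\|y_h^{(i)}-y^{(i)}\|_Z^2+\frac\gamma2\|A_h-A\|^2,\\
r_h&:=\sum_{i=1}^N\big(y_h^{(i)}-y^{(i)},\,y^{(i)}-z^{(i)}\big)_Z+\gamma(A_h-A,A).
\end{aligned}
$$

For either choice of $Z$ we have $y_h^{(i)}\rightharpoonup y^{(i)}$ in $Z$, so $r_h\to\gamma(A_0-A,A)$. This limit is nonnegative, because the Frobenius product of two positive semidefinite matrices is nonnegative. For any $B\in\mathcal M$ we have $J_h(A_h)\le J_h(B)$, and (2.4) yields

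$$J(A)+\limsup_{h\to0}d_h\le J(B)\quad\text{for all }B\in\mathcal M.$$

Since $d_h\ge0$, the matrix $A$ solves $(P)$. The choice $B=A$ gives $d_h\to0$, which is the asserted convergence. $\square$

**Remark 4.2.** The existence of a solution of $(P)$, which is [4, Theorem 2.3], is a consequence of the proof and was not used in it.

**Remark 4.3.** The matrix of Theorem 3.1 depends on the chosen right-hand sides and need not be a discrete H-limit. Although we did not need it, the discrete H-compactness theorem [4, Theorem 3.2] follows from the same formula.

Let $A_h\in\mathcal M$, let $(f^{(i)})_{i\in\mathbb N}$ be dense in $H^{-1}(\Omega)$, and choose a diagonal subsequence along which the weak limits in the proof of Theorem 3.1 exist for every $N$. Let $A^N$ and $q^N$ be the matrix and the quadratic form built from $f^{(1)},\dots,f^{(N)}$. Completing the square with the help of $GM^+M=G$ gives

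$$A^N\xi\cdot\xi=\min_{\eta\in\mathbb R^N}q^N(\xi,\eta).$$

Since $q^{N+1}(\xi,(\eta,0))=q^N(\xi,\eta)$, the matrices $A^N$ decrease a.e. to some $A\in\mathcal M$ with $A\le A_0$. By (3.4), $A^N\nabla y^{(i)}$ is independent of $N\ge i$, so it equals $A\nabla y^{(i)}$. Therefore

$$T_h(A_h,g)\rightharpoonup T(A,g)\ \text{ in }H_0^1(\Omega),\qquad A_h\nabla T_h(A_h,g)\rightharpoonup A\nabla T(A,g)\ \text{ in }L^2(\Omega)^n$$

for each $g=f^{(i)}$. By (2.3) and density, the same holds for all $g\in H^{-1}(\Omega)$.
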